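# What does it cost to invert a type constructor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soundness of conversion checkers rests on the injectivity of type constructors, which is usually derived from confluence, normalisation or a domain model. We derive it from a translation of type theory into itself. For Martin-Löf type theory with η-laws and either one universe, a non-cumulative hierarchy or type-in-type, all uses of injectivity at a universe can be removed from a derivation while multiplying its number of lines by a constant. Here substitution counts as a rule, and rules carry all their typing premises. With one universe, injectivity survives the addition of arbitrary equations at small types. It even holds in extensional type theory with one universe, in every context where no hypothesis concludes with an equation at a large type. As an application, we bound the length of the typed derivations that certify runs of an untyped conversion checker.

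## 1 Introduction

**A missing eliminator.** Lennon-Bertrand [12] shows that the positive answers of a conversion checker are correct as soon as type constructors are *injective*: from Πx:A.B ≡ Πx:A′.B′ one gets A ≡ A′ and B ≡ B′, and likewise for the other constructors. Along the way, he notes that injectivity of the successor needs no meta-theory, since one can apply the predecessor function to both sides. That argument is unavailable for the universe, which has no eliminator.

The argument for the successor adds only a fixed number of lines to a derivation, and it keeps working whatever equations we add to the theory. Is the universe really different? How many lines does it take to invert a type constructor, and which equations can prevent it?

Existing proofs do not answer these questions. They analyse how types compute, by confluence [14], normalisation [1, 8] or, most recently, adequacy for a domain model [6]. Computation can be much longer than conversion. Let G₀ be the identity on the universe, and let Gₙ₊₁ := (λf.λX. f (f X)) Gₙ. Then Gₙ (ℕ → ℕ) ≡ ℕ → ℕ has a derivation of O(n) lines, while weak-head reduction takes at least 2ⁿ steps. Moreover, once arbitrary equations are added, reduction no longer describes conversion at all.

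**Shadows.** We build a substitute for the missing eliminator. To each term t we associate a *shadow* t\*, a term of the same theory, so that convertible terms have convertible shadows. The shadow of Πx:A.B contains the original A and B, and we can project them out.

Two difficulties remain. First, shadows live in a larger context. We make their types inhabited, so that the extra variables can be substituted away. Second, translating once for each use of injectivity would be exponential. We therefore store the shadows of A and B as well, in a type of trees whose constructor is injective thanks to the η-laws. One translation then removes all uses at once.

| Theory | Contexts | Injectivity at a universe | Injectivity for the type judgment |
|---|---|---|---|
| One universe, with any equations at small types | all | O(n) | O(sn) |
| One universe, with full equality reflection | tame | O(n) | O(sn) |
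| Non-cumulative hierarchy, or type-in-type | all | O(n) | no separate judgment |

*Figure 1. Length of a derivation of n lines after all uses of injectivity are removed. The number s bounds the size of the skeletons of its types (Sec. 4.1). Tame contexts are defined in Sec. 2.1.*

**Summary of results.** We prove the bounds of Fig. 1. In particular, injectivity is admissible in each case, although the first two rows include theories that are neither confluent nor decidable. The proofs have not been mechanised.

- Sec. 2 presents the systems and the main theorem.
- Sec. 3 reduces it to the existence of a shadow translation.
- Secs. 4 and 5 give the translations.
- Sec. 6 applies the theorem to conversion checking, and discusses extensions and limits.
- Sec. 7 covers related and future work.

## 2 The declarative systems and their injectivity rules

### 2.1 Definitions

**One universe.** MLTT is the system of [12]. It has Π and Σ types with β and η, natural numbers ℕ, an empty type ⊥, identity types, and a Russell-style universe U closed under all of these. The universe is a type but not a term, and there are separate judgments Γ ⊢ A and Γ ⊢ A ≡ A′ for types. The eliminators are written

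rec(n; x.P; b; x y.c),  abort(e; x.P),  J_{A,a}(e; x y.P; d),

and their motives P are arbitrary types. Abstractions and pairs are annotated, while applications and projections are not. We omit annotations that are clear from the typing. A *code* is a term whose type is a universe.

An expression is *large* if it is U, a Π or Σ with a large domain or codomain, or Id(A,a,b) with A large. Otherwise it is *small*.

**Small extensions.** A *small extension* of MLTT adds:

- any constants with closed types, small or large;
- any rules with conclusion Γ ⊢ t ≡ u : A whose premises include Γ ⊢ A : U, Γ ⊢ t : A and Γ ⊢ u : A.

Further premises and side conditions are unrestricted. Examples are MLTT itself, equality reflection at small types, arbitrary rewrite rules on numbers, and the rule that 0 ≡ 1 whenever ⊥ is inhabited.

**Extensional type theory.** ETT is MLTT with reflection at *all* types: from Γ ⊢ e : Id(A,a,b), infer Γ ⊢ a ≡ b : A. A type is *tame* if it is small, U, a Π with tame codomain, or a Σ with tame components. Thus only strictly positive occurrences of large identity types are excluded. A context is tame if all its types are. For instance, it may contain type variables, type families, and any equations between their elements.

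We call a context *allowed* if it is tame or the theory is not ETT.

**Nested universes.** MLTT_ω has universes Uᵢ : Uᵢ₊₁, without cumulativity, and its types are just the codes. We have ℕ, ⊥ : U₀. A Π or Σ with components in Uᵢ and Uⱼ is in U_{max(i,j)}, and Id(A,a,b) is in the universe of A. Term formers, context entries and judgments carry the levels of the types involved, and J also carries the right endpoint of its equation. We do not print these. Identifying all levels gives MLTT_∗, in which U : U.

**Derivations.** A derivation is a list of judgments, each following from earlier ones by a rule. Its *length* is its number of lines. To count lines, we fix the following presentation.

- Each rule has among its premises the well-formedness of its contexts and a typing for each of its metavariables.
- There are judgments Γ ⊢ σ : Δ and Γ ⊢ σ ≡ σ′ : Δ, with rules for identities, weakening, extension and composition.
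- Applying a well-typed substitution to a judgment is a rule. So is deducing t[σ] ≡ t[σ′] from σ ≡ σ′, for a term or a type t.

For MLTT, it is standard, and independent of injectivity, that this does not change the derivable judgments.

We say that a deduction is *bounded* if its number of lines is at most an absolute constant. Every fixed schematic calculation is bounded, given typings for its metavariables.

### 2.2 Injectivity

For each theory T above, T⁺ adds the following rules, for Γ allowed.

- From Γ ⊢ Πx:A.B ≡ Πx:A′.B′ : U, infer Γ ⊢ A ≡ A′ : U and Γ, x:A ⊢ B ≡ B′ : U.
- The same rules for Σ.
- From Γ ⊢ Id(A,a,b) ≡ Id(A′,a′,b′) : U, infer Γ ⊢ A ≡ A′ : U, Γ ⊢ a ≡ a′ : A and Γ ⊢ b ≡ b′ : A.

In MLTT_ω, the two sides carry the same levels, which determine the universes.

**Theorem 1 (Linear elimination of injectivity).** *There is a constant c with the following property. Let T be a small extension of MLTT, or ETT, MLTT_ω or MLTT_∗. Every derivation of length n in T⁺ can be transformed into a derivation of the same judgment in T, of length at most cn.*

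## 3 Shadow translations

### 3.1 Trees with an injective constructor

Fix a universe U and a closed type N : U with a closed element ν. We take N := ℕ, except at the higher levels of MLTT_ω, where N_{k+1} := U_k is inhabited by N_k. Define

Lab := (ΣX:U. X) × (ΣX:U. X → ℕ → U),

W := ΣP:ℕ → U. Πm:ℕ. P m → Lab.

An element of W is a tree, given by its types P m of paths of length m and a label for each path. With one universe, W is a large type. In MLTT_ω, we get W_k : U_{k+1}.

For ℓ : ΣX:U.X, X : U and f : X → W, let node(ℓ,X,f) := (P,L), where P and L are defined using rec by

P 0 ≡ N,

P (S m) ≡ Σx:X. π₁(f x) m,

L 0 ≡ λq. (ℓ, (X, λx. π₁(f x))),

L (S m) ≡ λq. π₂(f (π₁ q)) m (π₂ q).

The label of the root includes the path types of the children. This is what spares us from inverting the Σ in P (S m).

**Lemma 2 (Injectivity of node).** *From node(ℓ,X,f) ≡ node(ℓ′,X′,f′) : W there are bounded deductions of ℓ ≡ ℓ′, of X ≡ X′ : U and of f ≡ f′ : X → W.*

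*Proof.* Write the two sides as (P,L) and (P′,L′). Projecting gives P ≡ P′, and then L ≡ L′. So L 0 ν ≡ L′ 0 ν. Further projections give ℓ ≡ ℓ′, then X ≡ X′, and then π₁(f x) ≡ π₁(f′ x) for a fresh x : X.

Add variables m : ℕ and q : π₁(f x) m. Then (x,q) : P (S m), and

π₂(f x) m q ≡ L (S m) (x,q) ≡ L′ (S m) (x,q) ≡ π₂(f′ x) m q.

The last step is well typed by the equations already obtained. By η for functions, π₂(f x) ≡ π₂(f′ x). By η for pairs and for functions, f ≡ f′. ∎

Put ℓ₀ := (N,ν) and leaf := (λm.N, λm q.(ℓ₀, (N, λx m′.N))). We use four derived operations:

ty(X) := node(ℓ₀, X, λx.leaf),

val(a) := node((X × N, (a,ν)), N, λx.leaf), for a : X,

⋀_{x:X} w := node(ℓ₀, X × N, λq. w[π₁ q/x]),

[w₀,…,w_m] := ⋀_{j:ℕ} w_j.

In the last one, w_j is selected by nested uses of rec. In MLTT_ω, the factor N lets val and ⋀ accept a type X of any level up to k, while ty needs level exactly k.

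By Lemma 2, these operations can be inverted by bounded deductions. Convertible tuples have convertible entries, and ty(X) ≡ ty(X′) gives X ≡ X′. *Once X ≡ X′ is known*, val(a) ≡ val(a′) gives a ≡ a′, and ⋀_{x:X} w ≡ ⋀_{x:X′} w′ gives w ≡ w′ under x : X.

### 3.2 From shadows to injectivity

Our translations assign a *shadow type* A⟨z⟩ to a type A and a variable z : A, and a *shadow* t\* to a term t. We write A⟨t⟩ for A⟨z⟩[t/z].

The context Γ\* follows each declaration x : A of Γ by x\* : A⟨x⟩. The substitution σ\* sends x to σ(x) and x\* to σ(x)\*. Types also get a *point* pt_A(z) : A⟨z⟩, except that in ETT only tame types do.

Judgments are translated as follows.

| Judgment | Translation |
|---|---|
| ⊢ Γ | ⊢ Γ\*, the weakening Γ\* ⊢ id : Γ, and a section if Γ is allowed |
| Γ ⊢ A | Γ\*, z:A ⊢ A⟨z⟩, and the typing of its point |
| Γ ⊢ A ≡ A′ | Γ\*, z:A ⊢ A⟨z⟩ ≡ A′⟨z⟩ |
| Γ ⊢ t : A | Γ\* ⊢ t\* : A⟨t⟩ |
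| Γ ⊢ t ≡ u : A | Γ\* ⊢ t\* ≡ u\* : A⟨t⟩ |
| Γ ⊢ σ : Δ | Γ\* ⊢ σ\* : Δ\*, and likewise for σ ≡ σ′ |

A *section* is a substitution Γ ⊢ ρ : Γ\* that fixes the variables of Γ.

Each code A will also have a *record* ⌜A⌝ : W. In MLTT_ω, it has one in W_k for each k at least the index of its universe. From records we define the tree of a type constructor:

tree(ℕ) := [val(0)],  tree(⊥) := [val(1)],  tree(U) := [val(2)],

tree(Πx:A.B) := [val(3), ⌜A⌝, ⋀_{x:A} ⋀_{x\*:A⟨x⟩} ⌜B⌝],

tree(Σx:A.B) := [val(4), ⌜A⌝, ⋀_{x:A} ⋀_{x\*:A⟨x⟩} ⌜B⌝],

tree(Id(A,a,b)) := [val(5), ⌜A⌝, val(a), val(a\*), val(b), val(b\*)].

**Property 3 (Local soundness).** For each rule of T, the translation of the conclusion has a bounded deduction in T from the premises and their translations.

**Property 4 (Recording).** If a code C starts with a type constructor, then tree(C) is C\* or a fixed projection of it. From ⌜A⌝ ≡ ⌜A′⌝ there are bounded deductions of A ≡ A′, of A\* ≡ A′\* and of A⟨z⟩ ≡ A′⟨z⟩.

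**Proposition 5.** *Theorem 1 holds for every theory with a translation satisfying Properties 3 and 4.*

*Proof.* We go through the T⁺-derivation, maintaining a T-derivation that contains each line seen so far together with its translation. For a rule of T, we copy the line and use Property 3.

Consider an injectivity rule for Π. The translation of its main premise gives

Γ\* ⊢ tree(Πx:A.B) ≡ tree(Πx:A′.B′) : W.

The second entries give ⌜A⌝ ≡ ⌜A′⌝. Hence A ≡ A′, A\* ≡ A′\* and A⟨x⟩ ≡ A′⟨x⟩. We can now invert both ⋀ in the third entries, and obtain ⌜B⌝ ≡ ⌜B′⌝ in (Γ, x:A)\*. Hence B ≡ B′ and B\* ≡ B′\* in that context.

The equations between shadows are the translations of the two possible conclusions. The other two equations are the conclusions themselves, but in starred contexts. Both Γ and Γ, x:A are allowed, since a code of ETT is small (Lemma 7 below). We apply their sections. These do not change A, A′, B and B′, which contain no shadow variables.

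The case of Σ is the same. For Id, we invert the entries from left to right. Each time, the types of the two values are convertible by the preceding entries. We then apply the section of Γ.

Every line thus contributes a bounded number of lines. ∎

### 3.3 Functions and pairs

Both translations send a variable x to x\*, and treat functions and pairs as unary parametricity does [3]:

(λx:A.t)\* := λx:A. λx\*:A⟨x⟩. t\*,  (t u)\* := t\* u u\*,

(t,u)\* := (t\*,u\*),  (πᵢ t)\* := πᵢ t\*.

The corresponding shadow types and points are

(Πx:A.B)⟨z⟩ ≡ Πx:A. Πx\*:A⟨x⟩. B⟨z x⟩,

pt_{Πx:A.B}(z) ≡ λx x\*. pt_B(z x),

(Σx:A.B)⟨z⟩ ≡ Σx\*:A⟨π₁ z⟩. B⟨π₂ z⟩[π₁ z/x],

pt_{Σx:A.B}(z) ≡ (p, pt_B(π₂ z)[π₁ z/x, p/x\*]), where p := pt_A(π₁ z).

All clauses, here and below, are structurally recursive. An induction on expressions gives, for well-typed σ, the syntactic identities

(t[σ])\* = t\*[σ\*]  and  (A[σ])⟨z⟩ = A⟨z⟩[σ\*].

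The same holds for points.

**Lemma 6 (Common cases).** *Property 3 holds for the structural rules, and for the typing, β and η rules of functions and pairs.*

*Proof.* For context extension, we extend the section ρ by x ↦ x and x\* ↦ pt_A(x)[ρ]. The rules for variables, substitution, conversion and equivalence translate to instances of themselves. For symmetry and transitivity, we also use A⟨t⟩ ≡ A⟨u⟩, which follows from the untranslated premise t ≡ u.

Abstraction is immediate. The term t\* u u\* has type B⟨t x⟩[u/x, u\*/x\*], which is (B[u/x])⟨t u⟩. For β and η, we have

((λx.t) u)\* ≡ t\*[u/x, u\*/x\*] = (t[u/x])\*,

(λx. f x)\* = λx x\*. f\* x x\* ≡ f\*.

For a pair, t\* : A⟨t⟩ and u\* : B⟨u⟩[t/x, t\*/x\*]. These are the required types, up to π₁(t,u) ≡ t and π₂(t,u) ≡ u. The rules for projections, and the β and η rules for pairs, translate to instances of themselves. ∎

Each clause builds a shadow by a fixed scheme from the immediate subexpressions and their translations. Congruence rules therefore translate to a bounded number of congruence and substitution steps. We do not mention them again.

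## 4 One universe

In this section, T is a small extension of MLTT, or ETT. Elements of small types will have no shadow at all, so the translation will be indifferent to the equations between them.

### 4.1 Large types are rigid

The *skeleton* of a type is its tree of constructors Π, Σ, Id and U, followed through domains, codomains and carriers, with each maximal small part replaced by a placeholder.

**Lemma 7 (Skeletons).** *In T:*

1. *well-typed terms are small expressions, and well-typed substitutions preserve skeletons;*
2. *convertible types have the same skeleton;*
3. *if Γ ⊢ t : A, the skeleton of A is determined by t and the skeletons in Γ.*

*Proof.* Each part is by induction on derivations.

For (1), no rule types U, and the rules for codes require well-typed components. Replacing variables by small expressions changes no skeleton.

For (2), a conversion between types comes from equivalence, congruence, substitution, or a conversion at U. In the last case, both sides are small. None of the added rules concludes a conversion between types.

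For (3), we compute the skeleton recursively. It is declared for variables and constants, and fixed for type constructors, zero and successor. It is read from the annotation for pairs, refl and the three eliminators. For an abstraction, we combine the annotation with the result for the body. For an application or projection, we take the relevant component of the result for the head, the components of a placeholder being placeholders. By (1) and (2), substitution and conversion respect this computation. ∎

### 4.2 The translation

To handle absent shadows, we use a formal type 𝟙 with a single formal term. It is only a notation.

- Declarations x\* : 𝟙 are omitted, as are the corresponding ⋀ and val in trees.
- A Π with codomain 𝟙 stands for 𝟙.
- Each of 𝟙 → S, 𝟙 × S and S × 𝟙 stands for S.
- Abstraction, application, pairing and projection are read accordingly, and judgments at 𝟙 are vacuous.

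These readings satisfy the typing, β and η rules, so Lemma 6 applies.

We set A⟨z⟩ := 𝟙 for small A, and U⟨z⟩ := W, with point leaf. For Π and Σ we follow Sec. 3.3. If A⟨z⟩ is 𝟙, so is Id(A,a,b)⟨z⟩. Otherwise:

- in a small extension, Id(A,a,b)⟨z⟩ := ℕ, with point 0, and refl\* := 0;
- in ETT, Id(A,a,b)⟨z⟩ := Id(A⟨a⟩, a\*, b\*), and refl\* := refl.

The latter type is well formed by reflection on z. It has no point in general, which is the reason for tameness.

Whether A⟨z⟩ is 𝟙 depends only on the skeleton of A. By Lemma 7, the omissions in t\* are therefore determined by t and its context, and are stable under substitution and conversion.

For codes, we put C\* := tree(C) if C starts with a type constructor, and ⌜A⌝ := [ty(A), A\*]. For a constant κ : C, we put κ\* := pt_C(κ).

It remains to treat the eliminators, when their shadow is not absent. Write r(n) for rec(n; x.P; b; x y.c), and j(e) for J_{A,a}(e; x y.P; d). Then

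r(n)\* := rec(n; x. P⟨r(x)⟩; b\*; x y\*. c\*[r(x)/y]),

abort(e; x.P)\* := abort(e; x. P⟨abort(x; x.P)⟩),

j(e)\* := J_{A,a}(e; x y. P⟨j(y)⟩; d\*) in a small extension,

j(e)\* := d\* in ETT.

Note that these eliminate the *original* term.

**Proposition 8.** *This translation satisfies Properties 3 and 4.*

*Proof.* Property 4 follows from Sec. 3.1, as A⟨z⟩ and A′⟨z⟩ are both 𝟙. We check the rules not covered by Lemma 6.

*Types and codes.* The formation rules follow from the definitions. The rules that pass from codes to types have vacuous translations. The shadow of a code is a well-typed element of W, and that of a constant is typed by its point.

*Added equations.* Their type is small by Lemma 7. So their translation is vacuous.

*Natural numbers and ⊥.* The variable x has no shadow. We have b\* : P[0/x]⟨b⟩ and b ≡ r(0). Under y\* : P⟨r(x)⟩, we have

c\*[r(x)/y] : P[S x/x]⟨c[r(x)/y]⟩  and  c[r(x)/y] ≡ r(S x).

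So r(n)\* has type P[n/x]⟨r(n)⟩. It computes as required: r(0)\* ≡ b\*, and

r(S n)\* ≡ c\*[n/x, r(n)/y, r(n)\*/y\*] = (c[n/x, r(n)/y])\*.

The typing of abort is immediate.

*Identity types, in a small extension.* No shadow type has a free shadow variable. Substituting points for x\* and y\* thus shows that P⟨j(y)⟩ is a type over x and y alone. Since j(refl) ≡ d, the term d\* is a valid branch. So j(e)\* is well typed, and j(refl)\* ≡ d\*.

*Identity types, in ETT.* Let e : Id(A,a,b). Reflection on e\* gives a\* ≡ b\*, which is the translation of the reflection rule. In ETT, any proof of an identity is convertible to refl, by J and reflection. So

a ≡ b,  a\* ≡ b\*,  e ≡ refl,  e\* ≡ refl,  j(e) ≡ d,

where the equations between shadows are vacuous if A⟨z⟩ is 𝟙. These convert the type of d\* into the type required of j(e)\*. The computation rule translates to d\* ≡ d\*. ∎

This proves Theorem 1 for small extensions and ETT.

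### 4.3 Conversion between types

Let T⁺⁺ extend T⁺ with the injectivity rules for the judgment Γ ⊢ A ≡ A′, again for Γ allowed.

**Theorem 9 (Injectivity of type constructors).** *Let T be a small extension of MLTT, or ETT. A T⁺⁺-derivation of length n, whose skeletons have at most s nodes, can be transformed into a T-derivation of length O(sn). In particular, Π, Σ and Id are injective in every context of a small extension, and in every tame context of ETT.*

*Proof.* By Theorem 1, it suffices to reach T⁺. For each line Γ ⊢ A or Γ ⊢ A ≡ A′, we also derive the corresponding judgment at each node of the skeleton. It is stated under the binders of A above that node. At placeholders, it is also stated at type U.

For formation and congruence rules, these lines come from the premises, using the rule for codes if the conclusion is small. For the passage from codes to types, the premise is the line we need. Equivalence and substitution rules are applied node by node. The necessary context conversions and lifted substitutions take a bounded number of lines at each binder.

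Finally, consider a use of injectivity for types. If the types are large, the conclusion and its associated lines have already been derived. If they are small, we have their conversion at U, and we apply the rule of T⁺. ∎

No-confusion can fail in these theories, but only in one way.

**Corollary 10 (Confusion is collapse).** *Let T be as above and Γ allowed. If two types with different head constructors are convertible in Γ, then any two terms of the same type are convertible in Γ.*

*Proof.* Both types are small by Lemma 7, and they are convertible at U by the previous proof. The first entries of their trees give a conversion between distinct numerals, which the section brings back to Γ. Given t, u : A, apply a function defined by rec that sends one numeral to t and the other to u. ∎

## 5 Nested universes

In MLTT_ω and MLTT_∗, a type variable can be instantiated by a universe. Shadow types must then be computed inside the theory. For A : Uᵢ, let

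Shᵢ(A) := ΣR:A → Uᵢ. (Πa:A. R a) × Wᵢ,

a type in Uᵢ₊₁. The shadow of A will have this type. We write its components as A.R, A.p and A.w, and put A⟨z⟩ := A.R z and pt_A(z) := A.p z.

**Options.** For X : Uᵢ, define M : ℕ → Uᵢ by M 0 ≡ X and M (S k) ≡ Nᵢ. Let

Opt(X) := Σk:ℕ. M k,  some(q) := (0,q),  none := (1,ν).

Suppose given a family Q over Opt(X), a function f : Πq:X. Q(some(q)), and a default g : Πo. Q(o). Define

case(o,f,g) := rec(π₁ o; k. Πq:M k. Q(k,q); f; k y. λq. g (S k, q)) (π₂ o).

This has type Q(o) by η for pairs, and case(some(q),f,g) ≡ f q.

**Codes.** If C starts with a type constructor, then C\* := (λz.R, λz.p, tree(C)). For Π and Σ, the type R and its point p are those of Sec. 3.3. The other cases are as follows.

| C | R | p |
|---|---|---|
| Uᵢ | Shᵢ(z) | (λa.Nᵢ, λa.ν, leaf) |
| ℕ, ⊥ | ℕ | 0 |
| Id(A,a,b) | Opt(Id(D, δ, (b,b\*,z))) | none |

Here D := Σx:A. Σx\*:A⟨x⟩. Id(A,a,x) and δ := (a, a\*, refl).

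The record in W_k of a code A : Uᵢ is

⌜A⌝ := [ty(A), ⋀_{a:A} ty(A.R a), val(A.p), A.w] if i = k,

⌜A⌝ := val((A,A\*)) if i < k.

In the second case, the value has the closed type ΣX:Uᵢ. Shᵢ(X), whose level is at most k. In MLTT_∗, only the first case occurs.

**Natural numbers and ⊥.** We put 0\* := 0 and (S n)\* := n\*. With r as before, let Q(x,x\*) := P⟨r(x)⟩. Define

base(m) := rec(m; x\*. Q(0,x\*); b\*; k y. pt_P(r(x))[0/x, S k/x\*]),

r(n)\* := rec(n; x. Q(x,n\*); base(n\*); x y\*. c\*[n\*/x\*, r(x)/y]).

The shadow of abort(e; x.P) is the point of its shadow type.

**Identity types.** We put refl\* := some(refl). Write j(x,y) for the eliminator applied to an endpoint x and a proof y. For w : D and o : Opt(Id(D,δ,w)), let θ send x, x\* and y to the three components of w, and y\* to o. Put

Q(w,o) := P⟨j(x,y)⟩[θ],  g(w,o) := pt_P(j(x,y))[θ].

For e : Id(A,a,b) and v := (b,b\*,e), define

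j(b,e)\* := case(e\*, λq. J_{D,δ}(q; w q′. Q(w, some(q′)); d\*), λo. g(v,o)).

**Proposition 11.** *This translation satisfies Properties 3 and 4.*

*Proof.* We start with the rules not covered by Lemma 6.

*Codes.* In each clause, R lies in the same universe as C, and p : R. So C\* : Shᵢ(C) whenever C : Uᵢ. In particular Uᵢ\* : Shᵢ₊₁(Uᵢ), and Uᵢ⟨C⟩ ≡ Shᵢ(C) by β. The equations of Sec. 3.3 also hold by β. Finally, A\* ≡ A′\* gives A⟨z⟩ ≡ A′⟨z⟩, as the conversion rule requires.

*Natural numbers.* Since 0\* = 0 and b ≡ r(0), we have b\* : Q(0,0). So base(m) : Q(0,m). Since (S x)\* = x\*, the step term has type Q(S x, n\*) under y\* : Q(x,n\*). Hence r(n)\* : Q(n,n\*), as required.

For computation, r(0)\* ≡ base(0) ≡ b\*. Using (S n)\* = n\*, we also have

r(S n)\* ≡ c\*[n/x, n\*/x\*, r(n)/y, r(n)\*/y\*] = (c[n/x, r(n)/y])\*.

The type ⊥ has no computation rule.

*Identity types.* The substitution θ is well typed, because w is convertible to the triple of its components. We have

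d\* : P⟨d⟩[a/x, a\*/x\*, refl/y, some(refl)/y\*].

As j(a,refl) ≡ d, this type is convertible to Q(δ, some(refl)). The inner J therefore has type Q(v, some(q)), and j(b,e)\* has the required type Q(v,e\*). If b is a and e is refl, then v = δ and e\* = some(refl). Both case and J compute, giving d\*.

*Recording.* The tree of C is the last component of C\*. Suppose ⌜A⌝ ≡ ⌜A′⌝. If i < k, we invert val and project. If i = k, the first entries give A ≡ A′. The second then give A.R ≡ A′.R, by η. So A.p and A′.p have convertible types, and the third entries give A.p ≡ A′.p. The last give A.w ≡ A′.w. By η for pairs, A\* ≡ A′\*. ∎

This completes the proof of Theorem 1.

## 6 Properties of the untyped checker

### 6.1 Positive soundness and certificates

The untyped algorithm of [12] reduces both terms to weak-head normal form and compares them structurally. It ignores the annotations of abstractions, pairs and refl, as well as the carrier and endpoints of J. It η-expands a neutral only against an abstraction or a pair. We treat constants as variables. The *size* of a run is the sum of the sizes of the terms in all its comparisons and reduction steps.

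A *typing tree* for t, inside a derivation, follows the syntax of t. At each subterm it has the rule for the head symbol, followed by one conversion. The premises that type the immediate subexpressions are supplied by their own trees, while the other premises are arbitrary lines. A type is treated by its formation rule, or as a code.

**Theorem 12 (Certifying a run).** *Let T be a small extension of MLTT, or MLTT_∗. Weak-head reduction preserves types and is included in conversion, on well-typed terms. If Γ ⊢ t : A and Γ ⊢ t′ : A, and the untyped algorithm accepts t and t′, then Γ ⊢ t ≡ t′ : A.*

*Suppose moreover that the run has size m, and that typing trees for t and t′ are given in a derivation of length n. Then the conversion has a derivation of length O(n + m) in MLTT_∗. In a small extension, it has one of length O(s(n + m)), where s bounds the skeletons in the given derivation.*

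*Proof.* We follow the soundness argument of [12], using injectivity rules freely and counting lines.

*Substitution.* Given trees for t and for the terms substituted into it, we build a tree for t[σ]. We apply the lifted substitution to the lines at each node, and graft weakened trees at the variables. The cost is linear in the size of t[σ]. This covers weakening and context conversion. By induction on derivations, it also shows that every well-typed term has a typing tree.

*Reduction.* From a tree for t and a step from t to t₁, we derive t ≡ t₁ and build a tree for t₁ at the same type.

For (λx:A.u) v, the conversion after the abstraction has the form Πx:A.B ≡ Πx:A′.B′, with v : A′. Injectivity gives v : A. We apply β, substitute in the tree of u, and convert back using B ≡ B′. Projections of pairs and J on refl use injectivity of Σ and Id in the same way. The rules for rec need only substitution.

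Each eliminator surrounding the redex needs one congruence and a bounded adjustment of its type. The total cost is linear in the sizes of t and t₁.

*Comparison.* We proceed by induction on the run. For terms with trees at a common type, or for two types, we derive their conversion. For neutrals with trees at arbitrary types, we also derive that these types are convertible.

- For two abstractions, the Π types assigned by their rules are both convertible to the common type. By injectivity, we can move the second body to the context and type of the first. We conclude by induction and congruence. Two pairs are handled similarly, one component after the other.
- Against an abstraction or pair, we convert the neutral to the Π or Σ type of the other side. We build trees for its application or projections, and conclude by induction and η.
- For two refl, injectivity of Id relates the annotations.
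- For zero, successor and type constructors, we use congruence, converting later arguments along the equations for earlier ones. Types not headed by a type constructor are codes, and are compared as such.
- For a variable, both types are convertible to the declared one. For two eliminations, induction relates the principal arguments and their types. Injectivity then aligns the annotations and the remaining arguments, and we conclude by induction and congruence.

Each case has a cost linear in the terms compared, and none uses no-confusion. We obtain a derivation of length n + O(m) with injectivity rules. In MLTT_∗, we apply Theorem 1. In a small extension, every large type we used is, up to conversion and substitution, part of a type in the given derivation. So Theorem 9 applies with the same s. ∎

In particular, user-supplied equations at small types need no confluence or termination check for this algorithm to remain positively sound. The reduction part of the proof uses injectivity only in Γ itself. So weak-head reduction also preserves types in tame contexts of ETT.

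### 6.2 Extensions and limits

**Unit and fixed points.** The translation of Sec. 5 extends to a type Unit : U₀ with η, taken as its own shadow type. It also extends to a combinator Y with Y f ≡ f (Y f), by

(Y f)\* := Y (f\* (Y f)).

This is well typed because A⟨f (Y f)⟩ ≡ A⟨Y f⟩, and it unfolds to (f (Y f))\*. So Theorem 1 holds for MLTT_ω and MLTT_∗ with these additions.

**Equations at the bottom of a hierarchy.** With Unit, the two translations can be combined.

**Proposition 13.** *Theorem 1 holds for MLTT_ω with Unit, extended by any rules that equate two well-typed terms of a type in U₀.*

*Proof.* The level of a term's type can be read from its annotations and context. For A : U₀, put A⟨z⟩ := Unit, and translate every term of type A to the element of Unit. Variables of such types get no shadow in contexts, and binders for their shadows are dummies of type Unit.

Put U₀⟨z⟩ ≡ W₀, with point leaf. Translate codes in U₀, their records in W₀, and the eliminators of ℕ, ⊥ and identity types in U₀, as for small extensions in Sec. 4. Keep the other clauses of Sec. 5.

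Every equation at a type in U₀ now translates to an equation in Unit. The remaining rules are checked as in Propositions 8 and 11. In the η rules for functions and pairs, components in U₀ are handled by η for Unit. ∎

**The restrictions cannot be dropped.** Let C := ℕ → ⊥ and C′ := (ℕ × ℕ) → ⊥. In the set-theoretic model, with U a Grothendieck universe and functions interpreted as graphs, both denote the empty set. Their domains denote different sets. So injectivity fails in MLTT extended by C ≡ C′ : U, and it fails in ETT in the context e : Id(U,C,C′). Counterexamples of this kind are well known. Theorem 9 shows that, with one universe, all counterexamples in ETT need a hypothesis concluding with a large identity type.

**Neutrals.** Injectivity of neutral eliminators is less robust. With reflection at ℕ, we have f 0 ≡ f 1 in the context f : ℕ → ℕ, e : Id(ℕ, f 0, f 1). The set-theoretic model refutes 0 ≡ 1 in that context, and the algorithm rejects f 0 against f 1. Small extensions can thus destroy negative soundness, although they all retain positive soundness.

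## 7 Conclusion, related and future work

**Proofs of injectivity.** Siles and Herbelin [14] use confluence for typed conversion without η. Logical relations handle η but also prove normalisation [1, 8]. The closest result is that of Carneiro et al. [6], who establish injectivity with η and type-in-type through a domain model. The admissibility of injectivity for MLTT_∗ is essentially theirs. They also obtain no-confusion and treat proof-irrelevant propositions, which we do not. Felicissimo, Lennon-Bertrand and Leray [11] derive completeness of weak-head reduction from injectivity and no-confusion. We know of no earlier linear or polynomial bound on the cost of eliminating injectivity.

**Added equations.** Barbanera, Fernández and Geuvers [2] prove injectivity of products without confluence, for the Calculus of Constructions with object-level rewriting. Blanqui [4] extends this to some type-level rules. With large elimination, an equation between numbers induces equations between arbitrary small types, including products, and the usual approach is to require confluence [7]. Under equality reflection, logical relations give inversion properties in the empty context; see Danielsson [9]. Theorem 9 covers large elimination and η, arbitrary equations at small types, and open tame contexts.

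**Syntactic translations.** Our ingredients have precedents. The clauses for functions and pairs are those of parametricity [3]. Tabareau, Tanter and Sozeau [15] put extra data in the translation of the universe. Pointed types, and inductive types with an extra constructor, come from the exceptional translation [13]. Boulier, Pédrot and Tabareau [5] interpret case analysis on types using an inductive-recursive universe in the target. Representing trees by labelled paths is also standard.

What we add is to store the *untranslated* components of a type, in a target equal to the source, and to return to the original context by a section. This turns a model of injectivity into a proof of its admissibility. Lemma 2 lets the same translation validate the injectivity rules themselves.

**Future work.** We have counted lines, and not the size of the terms in them. We have not treated cumulativity: our types W_k are built separately at each level, and the trees of a code at different levels would have to be related. Finally, it remains open whether injectivity of neutral eliminators, or strengthening, can be eliminated at polynomial cost from the unextended theories. These are the properties that separate the typed and untyped checkers in [12].
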